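# SHARP LIMITS ON UNIMODAL BAYESIAN REGULARIZATION FOR GAUSSIAN CONDITIONAL RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** To obtain a unimodal high posterior density region for a Gaussian conditional random field with $p$ outcomes and $q$ covariates, Gan, Narisetty and Liang (2022) raise the likelihood to the power $1/\kappa$, with $\kappa=\log(p+q)$. We determine what unimodality costs when it is required for all sparse parameters, weak edges included, together with recovery of moderately strong edges without incoherence. We assume Gaussian covariates, information eigenvalues in $[1,\chi]$, and a diverging sparsity $s$ that stays below roughly $n^{1/3}$. For mixtures of $K$ Laplace densities, the sharp threshold is $\kappa(K-1)^2=(\chi/2)\log(pq)$. Other symmetric log-concave components can improve only the constant. A second obstruction applies to every bounded Laplace scale mixture: for $1\le\kappa\le2\chi\log(pq)$, the smallest recoverable signal has order $\{\sqrt{\log(pq)}+\sqrt\kappa\log s\}/\sqrt n$. Explicit priors attain both limits. Under these requirements, the spike and slab Lasso needs logarithmic tempering and loses a factor $\log s$ in signal strength.

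*Key words and phrases:* Fractional posterior, Gaussian conditional random field, lower bound, spike and slab Lasso prior, unimodality.

## 1. Introduction

A Gaussian conditional random field (GCRF) describes the direct links among $p$ outcomes, and from $q$ covariates to those outcomes, while leaving the graph of the covariates unspecified. Its sparse estimation began with $\ell_1$-penalties (Sohn and Kim (2012); Wytock and Kolter (2013); Yuan and Zhang (2014)). These give convex problems, but they recover the graph only under an incoherence condition.

Gan, Narisetty and Liang (2022), henceforth GNL, use the spike and slab Lasso prior instead (Ročková (2018); Ročková and George (2018)). They ask whether the high posterior density (HPD) region has a single stationary point. They leave this open for the ordinary posterior, and turn to a fractional posterior (Bhattacharya, Pati and Yang (2019)) with temperature $\kappa=\log(p+q)$. This raises three questions. Can the temperature be lowered? Can more mixture components replace it? Does tempering have a statistical cost?

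The closest earlier work concerns the curvature of penalties. Fan and Li (2001) ask for sparsity, unbiasedness and continuity at once, and Zhang (2010) minimizes the maximal concavity subject to the first two. Zhang and Zhang (2012) and Loh and Wainwright (2017) prove uniqueness and support recovery results for penalties such as SCAD and MCP. Scalar conditions are known for particular priors. For example, the spike and slab Lasso objective is convex when its two rates are close enough (Ročková (2018)), and Armagan, Dunson and Lee (2013) study continuity for the generalized double Pareto prior. Zhang, Wainwright and Jordan (2017) construct bad local minima for separable penalties, using ill-conditioned designs. Work on posterior mass, including Castillo, Schmidt-Hieber and van der Vaart (2015) and, for the GCRF, Shen, Solís-Lemus and Deshpande (2024), addresses a different question.

We prove lower bounds over whole families of priors, in well-conditioned models, and construct priors that match them. Write $N=pq$. We require one mode for *every* sparse parameter, and graph recovery once the edges exceed a level $\vartheta$. Under the growth conditions of Section 3, which also bound $\vartheta$ from above, we find the following.

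1. A mixture of $K$ Laplace densities can meet both requirements when $\kappa(K-1)^2$ exceeds $(\chi/2)\log N$ by a fixed factor, and cannot when it falls short by a fixed factor. Two components therefore need the order of tempering chosen by GNL, while about $\sqrt{(\chi/2)\log N}$ components need none.
2. A mixture of $K$ positive, symmetric, log-concave densities of any shape needs $\kappa K^2\ge(1-o(1))(\chi/\pi)\log N$.
3. For $1\le\kappa\le2\chi\log N$, every bounded Laplace scale mixture needs $\vartheta\ge(1/4-o(1))\sqrt{\kappa/n}\,\log s$. The constant $1/4$ is exact whenever this term dominates $\sqrt{\log N/n}$.

The third limit does not apply to SCAD-type penalties. It is a cost of the Laplace mixture representation, which is what makes reweighted $\ell_1$-minimization an EM algorithm (Zou and Li (2008)).

## 2. Bayesian Regularization with Mixture Priors

### 2.1. Model formulation

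We observe $n$ independent pairs with $X\sim N_q(0,\Sigma_x)$ and $Y\mid X\sim N_p(-\Lambda^{-1}\Theta^TX,\Lambda^{-1})$. For $\Phi=(\Lambda,\Theta)$, the average negative log-likelihood is
$$\mathcal L(\Phi)=\tfrac12\{-\log\det\Lambda+\operatorname{tr}(S_{yy}\Lambda)+2\langle S_{xy},\Theta\rangle+\operatorname{tr}(\Lambda^{-1}\Theta^TS_{xx}\Theta)\},$$
where $S_{xy}=n^{-1}\sum_iX_iY_i^T$, and other sample moments are defined likewise.

The penalized coordinates are $\Theta_{ij}$ and $\Lambda_{ij}$ for $i<j$. The remaining coordinates are $\Lambda_{jj}/\sqrt2$, so that $\|\Phi\|^2=\|\Theta\|_F^2+\|\Lambda\|_F^2/2$. The true parameter $\Phi^0$ has support $S_0$ and information matrix $H=E\nabla^2\mathcal L(\Phi^0)$. Put $\Sigma_y=(\Lambda^0)^{-1}$.

Fix $\chi>1$ and $R\ge2$. Let $\mathcal G_n$ consist of the models with
$$|S_0|\le s,\qquad I\preceq H\preceq\chi I,\qquad R^{-1}I\preceq\Lambda^0\preceq(R/2)I,\qquad\|\Theta^0\|_2\le R.$$
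Setting the lower eigenvalue bound to one is a choice of units. No incoherence is assumed.

### 2.2. Mixture priors and their penalties

Each penalized coordinate receives a prior density $\psi$ that is even, positive, continuous, and nonincreasing on $[0,\infty)$. As in GNL, the diagonal of $\Lambda$ has a flat prior, and the parameter space is restricted to $0\prec\Lambda\preceq RI$. Both $\psi$ and the temperature $\kappa\ge1$ are nonrandom and may depend on $n$.

Up to a constant, the fractional posterior has density $\exp(-L_\kappa/\kappa)$, where
$$L_\kappa(\Phi)=n\mathcal L(\Phi)+\sum_{\alpha\ \rm penalized}r(\sqrt n\,\Phi_\alpha),\qquad r(x)=-\kappa\log\frac{\psi(x/\sqrt n)}{\psi(0)}.$$
The HPD region is $\{\Phi:L_\kappa(\Phi)\le L_\kappa(\Phi^0)\}$. A MAP estimator is a global minimizer of $L_\kappa$.

If $\psi$ is a scale mixture of Laplace densities, then
$$r(x)=-\kappa\log Ee^{-|x|Z/\kappa}\tag{2.1}$$
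for a positive random variable $Z$. A component with rate $\lambda$ and weight $\eta$ corresponds to an atom of $Z$ at $\kappa\lambda/\sqrt n$, with mass proportional to $\eta\lambda$. Let $E_x$ and $\operatorname{Var}_x$ refer to the law of $Z$ tilted by $e^{-xZ/\kappa}$. Differentiation gives the following form of Proposition 1 of GNL.

**Proposition 1.** *Under (2.1), for $x>0$,*
$$r'(x)=m(x):=E_xZ,\qquad r''(x)=-\operatorname{Var}_x(Z)/\kappa.$$

### 2.3. Two requirements on the MAP estimator

**(U)** Uniformly over $\mathcal G_n$, with probability tending to one, the HPD region contains exactly one local minimizer of $L_\kappa$.

**(S) at level $\vartheta$.** Uniformly over the models in $\mathcal G_n$ whose nonzero penalized coordinates have magnitude at least $\vartheta$, with probability tending to one, some MAP estimator satisfies
$$\hat\Phi_{S_0^c}=0,\qquad\|\hat\Phi-\Phi^0\|_\infty<\vartheta.$$

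Requirement (S) has the form of the conclusion of Theorem 3 of GNL. Requirement (U) is stronger than their uniqueness statement, which is made under a minimum signal condition. It ensures that a mode found in the HPD region is the MAP estimator, whatever the unknown edge strengths.

## 3. Theoretical Results

**Notation.** Put
$$\tau=\sqrt{2\chi\log N}.$$
The positive constants $c$ and $C$ may change between occurrences, but do not depend on $n$. The following assumption holds throughout.

**Assumption 1.** *We have $2p\le s\le q$, and $T=T_n\ge\tau\log s$ is a sequence with $T=o(s)$ and $s^3T^6=o(n)$.*

For example, $q$ may be any power of $n$ that exceeds $s$, with $s\asymp n^b$ for $0<b<1/3$ and $T=\tau\log s$.

We call a procedure *highly multimodal* if, under some sequence of models in $\mathcal G_n$, its HPD region contains at least $2^{cs/T}$ local minimizers with probability tending to one. Such a procedure violates (U).

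### 3.1. Preliminary results

Let $e_i=Y_i+\Sigma_y(\Theta^0)^TX_i$ be the errors. Write $g=\sqrt n\nabla\mathcal L(\Phi^0)$ and $|v|_S=(v^TS_{xx}v)^{1/2}$. For $I\subset\{1,\dots,q\}$, let $V_I$ be the space of parameters whose $\Theta$-block vanishes outside the rows $I$.

**Lemma 1.** *Uniformly over $\mathcal G_n$, the following hold with probability tending to one.*

*(a) All members of a given nonrandom family of at most $4N$ vectors satisfy $|v^Tg|\le(1+o(1))(2v^THv\log N)^{1/2}$. Also, $\|S_{ee}-\Sigma_y\|_F\le Cp\tau/\sqrt n$.*

*(b) For all $v$, $|v|_S\ge c\|v\|-C\tau\|v\|_1/\sqrt n$. For all $|I|\le n/\tau^2$, $\|(S_{xx}-\Sigma_x)_{II}\|_2\le C\tau\sqrt{|I|/n}$.*

*(c) If $|I|\le n/\tau^2$, $\Phi,\Phi^0\in V_I$ and $\|\Phi-\Phi^0\|\le c$, then the form $\nabla^2\mathcal L(\Phi)-H$ has norm at most $C(\|\Phi-\Phi^0\|+\tau\sqrt{|I|/n})$ on $V_I$.*

*(d) For any fixed $C$, uniformly over $d$ supported on $S_0$ with $\|d\|\le C\sqrt s\,T$,*
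$$n\{\mathcal L(\Phi^0+d/\sqrt n)-\mathcal L(\Phi^0)\}=g^Td+\tfrac12d^THd+o(1),$$
$$\|\sqrt n\nabla\mathcal L(\Phi^0+d/\sqrt n)-g-Hd\|_\infty=o(s^{-1/2}).$$

The next lemma shows that recovery forces the penalty to be steep at zero and almost flat at the signals.

**Lemma 2.** *Suppose (S) holds at a level $\vartheta\le T/\sqrt n$. Fix $\varepsilon\in(0,1)$, and let $\sqrt n\vartheta\le t\le9T$. For all large $n$, there are numbers $\gamma\ge(1-\varepsilon)\tau$ and $x_i,z_i$, $i\le\lfloor s/2\rfloor$, with averages $\bar x,\bar z$, such that*
$$|x_i-t|<\sqrt n\vartheta,\qquad\bar x\le t+1,\qquad0\le z_i\le CT,\qquad\bar z\le C\gamma/\sqrt s,\tag{3.1}$$
*and, for all $x\ge0$,*
$$r(x)\ge\gamma x-\chi x^2/2,\tag{3.2}$$
$$r(x)\ge r(x_i)+z_i(x-x_i)-\chi(x-x_i)^2/2.\tag{3.3}$$
*In particular, $r(8T)\le CT^2$.*

Let $F(x)=(1+\varepsilon)x^2/2+r(x)$, and let $F^{**}$ be its convex envelope on $\mathbb R$. Consider the near-convexity condition
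$$F-F^{**}<\varepsilon\quad\text{on }[0,4T].\tag{3.4}$$
Curvature bounds usually serve as sufficient conditions for uniqueness. Here, one is necessary.

**Proposition 2.** *Suppose (S) holds at a level $\vartheta\le T/\sqrt n$, and fix $0<\varepsilon<\min(1,\chi-1)$. If (3.4) fails for all large $n$, then the procedure is highly multimodal.*

### 3.2. Temperature and the number of components

**Theorem 1.** *Suppose (S) holds at a level $\vartheta\le T/\sqrt n$, and fix $\delta>0$. The procedure is highly multimodal if either of the following holds for all large $n$:*

*(i) $\psi$ is a mixture of $K$ Laplace densities, and $\kappa(K-1)^2\le(1-\delta)(\chi/2)\log N$;*

*(ii) $\psi$ is a mixture of $K$ even, positive, log-concave densities, and $\kappa K^2\le(1-\delta)(\chi/\pi)\log N$.*

No condition is placed on the scales or the mixing weights, and $K$ may grow with $n$.

The idea behind (i) is as follows. By Lemma 2, the tilted mean $m(x)$ must fall by about $\tau$. When it is halfway between two adjacent atoms at distance $h$, the tilted variance is at least $h^2/4$. Unimodality limits that variance to about $\kappa$, so each additional component buys a fall of at most $2\sqrt\kappa$.

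### 3.3. The smallest recoverable signal

**Theorem 2.** *Let $\psi$ be any bounded scale mixture of Laplace densities, and fix $\delta>0$. If (S) holds at a level $\vartheta$ with*
$$\sqrt n\,\vartheta\le(1-\delta)\max\Big\{\tau,\ \tfrac14\min(\sqrt\kappa,\tau)\log s\Big\}$$
*for all large $n$, then the procedure is highly multimodal.*

The mixing distribution may be continuous. Without incoherence, the shrinkage biases of $s$ edges can act on one absent edge with amplification $\sqrt s$. The slope of the penalty must therefore decay by this factor. We show that, under the variance bound, it cannot decay faster than about $\exp(-2x/\sqrt\kappa)$ when $\kappa\le\tau^2$.

### 3.4. Priors that attain both limits

**Theorem 3.** *For each $\delta\in(0,1)$, there is $M=M(\delta,\chi,R)$ with the following property. If*
$$1\le\kappa\le\tau^2,\qquad\kappa(K-1)^2\ge(1+\delta)(\chi/2)\log N,$$
*then an explicit mixture of at most $K$ Laplace densities satisfies (U), and satisfies (S) at the level*
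$$\sqrt n\,\vartheta=M\tau+\tfrac14(1+\delta)\sqrt\kappa\log s.$$
*Moreover, the minimizer in (U) is the only stationary point in the HPD region, and the error in (S) is less than $\tau/\sqrt n$.*

The rates of the components are equally spaced, and the corresponding atoms of $Z$ have discrete Gaussian weights. The proof verifies the following criterion. Its argument adapts the sparse local convexity of Zhang (2010) and Zhang and Zhang (2012), and the primal-dual witness method of Wainwright (2009) and Loh and Wainwright (2017).

**Proposition 3.** *For each $\delta\in(0,1)$, there is $M_0=M_0(\delta,\chi,R)$ with the following property. Suppose that $r$ is continuously differentiable on $(0,\infty)$, and*

*(i) $r(x)+(1-\delta)x^2/2$ is convex;*

*(ii) $r'(x)\ge(1+\delta)\tau$ for $0<x\le M_0\tau$;*

*(iii) $r(R\sqrt n)=O(\tau^2)$;*

*(iv) $\sqrt s\,\sup_{x\ge x^*}r'(x)=o(\tau)$ for a positive sequence $x^*$.*

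*Then the conclusions of Theorem 3 hold with $\sqrt n\vartheta=x^*+\tau$.*

For instance, the SCAD-type slope $r'(x)=n^{-1/2}+\{2\tau-(x-M_0\tau)_+/2\}_+$ qualifies, with $\delta=1/2$ and $x^*=(M_0+4)\tau$. The factor $\log s$ in Theorem 2 is therefore due to the family of priors.

## 4. Consequences for Spike and Slab Priors

The first two corollaries follow from Theorems 1–3, applied along subsequences. In all three, $\vartheta\le T/\sqrt n$.

**Corollary 1.** *A spike and slab Lasso procedure satisfying (U) and (S) must have*
$$\kappa\ge(1-o(1))\frac\chi2\log N,\qquad\vartheta\ge(1-o(1))\sqrt{\frac{\chi\log N}{32\,n}}\ \log s.$$
*Both bounds can be attained simultaneously, up to any fixed factor greater than one.*

Because $\log N\asymp\log(p+q)$, the order of the temperature used by GNL cannot be lowered under (U) and (S).

**Corollary 2.** *For $\kappa=1$, the least number of Laplace components compatible with (U) and (S) is asymptotic to $\sqrt{(\chi/2)\log N}$. If $\kappa\ge1$ is free, a mixture of at most $K$ Laplace densities can satisfy both requirements with $\vartheta=O(\sqrt{\log N/n})$ if and only if*
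$$\log s=O\{\min(K,\sqrt{\log N})\}.$$

**Corollary 3.** *For the spike and slab Lasso with scales $v_1>v_0$, requirement (S) alone implies $v_1/v_0\ge c\sqrt s$, at every temperature.*

The bounded ratio $v_1/v_0$ used by GNL thus does not free the MAP estimator from incoherence over $\mathcal G_n$. This does not formally contradict their Theorems 2 and 3. In their notation, the last printed bound on $r_n$ implies $2(c_H^2+1)(C_0+C_1)\le C_0$, which no positive constants satisfy.

Our results have several limits. We make no claim about the necessary temperature when uniqueness is required only for strong signals. We do not claim that $M$, or the constant in Theorem 1(ii), is sharp. Assumption 1 requires more observations than the Frobenius norm theory of GNL.

## Supplementary Material

### S1. Proof of Lemma 1

Put $D=\Theta-\Theta^0\Sigma_y\Lambda$. Since $\Lambda Y_i+\Theta^TX_i=\Lambda e_i+D^TX_i$,
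$$2\mathcal L(\Phi)=-\log\det\Lambda+\operatorname{tr}(S_{ee}\Lambda)+2\langle S_{xe},D\rangle+\operatorname{tr}(\Lambda^{-1}D^TS_{xx}D).\tag{S.1}$$
In particular, $\nabla_\Theta\mathcal L=S_{xe}+S_{xx}D\Lambda^{-1}$.

(a) The variable $v^Tg$ is a normalized sum of independent centered Gaussian quadratic forms. Its variance is $v^THv$, by the information identity. Bernstein's inequality bounds the probability that it exceeds $u$ standard deviations in absolute value by $2\exp\{-u^2/(2+Cu/\sqrt n)\}$. Apply a union bound, using $\log N=o(n)$. The same inequality applies to the entries of $S_{ee}$.

(b) Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, for a Gaussian design, with probability at least $1-Ce^{-cn}$,
$$|v|_S\ge\tfrac14\|\Sigma_x^{1/2}v\|-9\{\max_i(\Sigma_x)_{ii}\log q/n\}^{1/2}\|v\|_1\quad\text{for all }v.$$
The $\Theta$-block of $H$ is $\Sigma_x\otimes\Sigma_y$, so the eigenvalues of $\Sigma_x$ lie in $[1/R,\chi R]$. This proves the first claim.

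For fixed $I$ and $|I|+u\le Cn$, the standard Gaussian covariance bound gives error at most $C\sqrt{(|I|+u)/n}$ with probability at least $1-2e^{-u}$. Take $u=2|I|\log N$ and sum over $I$.

(c) With $U=\Delta_\Theta-\Theta\Lambda^{-1}\Delta_\Lambda$,
$$\nabla^2\mathcal L(\Phi)[\Delta,\Delta]=\tfrac12\operatorname{tr}(\Lambda^{-1}\Delta_\Lambda\Lambda^{-1}\Delta_\Lambda)+\operatorname{tr}(\Lambda^{-1}U^TS_{xx}U).\tag{S.2}$$
On $V_I$, this is a polynomial in $\Lambda^{-1}$, $\Theta$ and $(S_{xx})_{II}$, all of which have bounded operator norm. Replace these factors by their population values one at a time.

(d) Apply (c) and Taylor's formula, with $I$ consisting of the nonzero rows of $\Theta^0$ and any one further row. The two errors are $O(s^{3/2}T^3/\sqrt n)$ and $O(sT^2/\sqrt n)$. ∎

### S2. Proof of Lemma 2

We use the following models here and in S3. Fix $1<a<\min(\chi,4)$, and let $k=\lfloor s/2\rfloor$ and $0<t\le CT$. Set
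$$\Lambda^0=a^{-1/2}I,\qquad\Sigma_x=a^{-1/2}\Gamma,\qquad\Theta^0_{i1}=t/\sqrt n\quad(i\le k),\tag{S.3}$$
with all other entries of $\Theta^0$ equal to zero.

Let $H_0$ act as multiplication by $a$ on the $\Lambda$-coordinates, and as $\Gamma$ on each column of $\Theta$. By (S.2), $\|H-H_0\|_2=O(T\sqrt{s/n})$. We may therefore replace $H$ by $H_0$ in Lemma 1(d). If the spectrum of $\Gamma$ lies in a fixed compact subset of $(1,\chi)$, the model belongs to $\mathcal G_n$ for large $n$.

For this lemma, choose $\chi'\in(a,\chi)$ with $\chi'>(1-\varepsilon)^2\chi$. Let $\Gamma_{ii}=a$ for $i\le k+1$, and $\Gamma_{ii}=\chi'$ otherwise. The only nonzero off-diagonal entries are
$$\Gamma_{i,k+1}=\Gamma_{k+1,i}=c_0/\sqrt k\quad(i\le k),\qquad c_0=\tfrac12\min(a-1,\chi-a).$$
The eigenvalues are $a$, $a\pm c_0$ and $\chi'$. A covariate correlated with all the signals is the usual way to violate incoherence (Zhao and Yu (2006)).

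Let $\hat\Phi$ be as in (S). Define
$$G=\sqrt n\nabla\mathcal L(\hat\Phi),\qquad x_i=\sqrt n\hat\Theta_{i1},\qquad z_i=-G_{i1},$$
and let $\gamma$ be the largest $|G_{ij}|$ over the zero entries of $\Theta^0$. All statements below hold with probability tending to one.

As a function of a single $\Theta_{ij}$, the loss $\mathcal L$ is exactly quadratic, with second derivative $(S_{xx})_{ii}(\hat\Lambda^{-1})_{jj}=\Gamma_{ii}+o(1)\le\chi$. Changing one coordinate of a global minimizer cannot lower $L_\kappa$. This gives (3.2) and (3.3). Since $x_i>0$ and $r$ is nondecreasing on $[0,\infty)$, letting $x\uparrow x_i$ in (3.3) gives $z_i\ge0$.

By Lemma 1(d),
$$z_i=-g_{i1}-a(x_i-t)+o(s^{-1/2}),\qquad G_{k+1,1}=g_{k+1,1}+c_0\sqrt k(\bar x-t)+o(1),\tag{S.4}$$
and $G_{ij}=g_{ij}+o(1)$ for $i>k+1$.

Given the errors, the rows $(g_{ij})_{j\le p}$ with $i>k+1$ are independent centered Gaussian vectors. Their covariance is $a^{-1/2}\chi'S_{ee}\succeq(\chi'-o(1))I$, and together they have at least $N/3$ entries. Anderson's inequality, followed by the usual bound for a maximum of independent Gaussians, gives
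$$\gamma\ge(1-o(1))\sqrt{2\chi'\log N}\ge(1-\varepsilon)\tau.$$

Both $k^{-1/2}\sum_{i\le k}g_{i1}$ and $g_{k+1,1}$ are $O_P(1)$. Averaging the first equation in (S.4) gives $\bar x\le t+1$. Substituting this average into the second equation gives $\sqrt k\,\bar z\le C\gamma$. Lemma 1(a) gives $z_i\le CT$.

Any realization with these properties supplies the required numbers. For the last claim, take $t=9T$ and put $x=0$ in (3.3). ∎

### S3. Proof of Proposition 2

*Step 1: two wells of equal depth.* Put $a=1+\varepsilon$, and choose $x_0\in[0,4T]$ with $F(x_0)-F^{**}(x_0)\ge\varepsilon$. The function $F$ is continuous and superlinear, with $F(0)=F^{**}(0)=0$. Hence there are $0\le x_-<x_0<x_+$ such that $F^{**}$ is affine on $[x_-,x_+]$ and equals $F$ at both endpoints. By Lemma 2, its slope $u$ there satisfies
$$0<u\le F(8T)/(4T)\le CT.$$

Let $f(x)=F(x)-ux-\min_y\{F(y)-uy\}$. Then
$$f\ge0,\qquad f(x_\pm)=0,\qquad f(x_0)\ge\varepsilon,\qquad f(x)\ge ax^2/2-ux.$$
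In particular, $x_+\le2u$. Since $F$ is nondecreasing on $[0,\infty)$, we also have $\varepsilon\le u(x_+-x_0)$. With $t=u/a$, it follows that
$$J:=\max_\pm|x_\pm-t|\ge c/T.$$

*Step 2: a separable approximation.* Use the model (S.3) with this $t$ and $\Gamma=aI$. For $\Phi$ supported on $S_0$, write $\xi_i=\sqrt n\Theta_{i1}$ and $d=\sqrt n(\Phi-\Phi^0)$. By Lemma 1(d),
$$L_\kappa(\Phi)-L_\kappa(\Phi^0)=\sum_{i\le k}f_i(\xi_i)+\sum_{\alpha\ \rm diagonal}(g_\alpha d_\alpha+ad_\alpha^2/2)+o(1),\tag{S.5}$$
where $f_i(x)=f(x)-f(t)+g_{i1}(x-t)$.

The error is uniform over $|\xi_i|,|d_\alpha|\le B:=C_1T$. Choose the constant $C_1$ so large that $B>2u$, that $f_i$ at both $-B$ and $B$ exceeds $\max_\pm f_i(x_\pm)+1$, and that each diagonal term exceeds one at $\pm B$.

*Step 3: many minimizers.* Given the errors, the $g_{i1}$ are independent $N(0,a+o(1))$ variables. Since $s/T\to\infty$, the set
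$$\mathcal B=\{i\le k:|g_{i1}|\le\varepsilon/(4B)\}$$
has at least $cs/T$ elements with probability tending to one. For $i\in\mathcal B$, we have $f_i(x_0)\ge f_i(x_\pm)+\varepsilon/2$.

Restrict each $\xi_i$ with $i\in\mathcal B$ to either $[-B,x_0]$ or $[x_0,B]$. This produces $2^{|\mathcal B|}$ boxes with disjoint interiors. On the boundary of each box, the separable part of (S.5) exceeds its minimum over the box by at least $\varepsilon/2$. Thus $L_\kappa$ attains its minimum over each box at an interior point.

*Step 4: membership in the HPD region.* We have $f_i(t)=0$ and $f_i(x_\pm)\le g_{i1}(x_\pm-t)$. Let $x_*\in\{x_-,x_+\}$ attain $J$. By the law of large numbers, the minimum of (S.5) over any of the boxes is at most
$$J\sum_{i\in\mathcal B}|g_{i1}|+\sum_{i\le k,\ i\notin\mathcal B}\min\{0,g_{i1}(x_*-t)\}+o(1)\le-cJs+o(1).$$
This is negative because $Js\to\infty$.

*Step 5: minimality in the full space.* Here $H_0=aI$. By Lemma 1, at each of these minimizers the coordinates of $\sqrt n\nabla\mathcal L$ outside $S_0$ are at most $(1+o(1))\sqrt{2a\log N}$ in absolute value. Since $a<\chi$, Lemma 2 with a sufficiently small parameter gives (3.2) with $\gamma$ strictly above this bound.

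By continuity of the gradient, setting the coordinates outside $S_0$ to zero does not increase $L_\kappa$ near these points. They are therefore local minimizers in the full parameter space. ∎

### S4. Proofs of Theorems 1 and 2 and Corollary 3

Fix a small $\varepsilon$, depending on $\delta$. By Proposition 2, it suffices to show that, for large $n$, condition (3.4) contradicts the hypothesis of the theorem.

Assume (3.4), and put $r_*=F^{**}-(1+\varepsilon)x^2/2$. Then $r_*(0)=0$, the function $r_*+(1+\varepsilon)x^2/2$ is convex, and
$$r_*\le r\le r_*+\varepsilon\quad\text{on }[0,4T].\tag{S.6}$$

**A variance bound for Laplace mixtures.** Let $w=\varepsilon^{1/4}$ and $b=1+w$. For $x\in[w,3T]$, (S.6) gives
$$2r(x)-r(x-w)-r(x+w)\le(1+\varepsilon)w^2+2\varepsilon\le w^2(1+3w^2).\tag{S.7}$$
Let $Z'$ be an independent copy of $Z$ under the tilted law. Then
$$1+\frac{w^2\operatorname{Var}_xZ}{\kappa^2}\le E_x\cosh\frac{w(Z-Z')}\kappa=E_xe^{wZ/\kappa}\,E_xe^{-wZ/\kappa}\le\exp\frac{w^2(1+3w^2)}\kappa.$$
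Since $\kappa\ge1$, for small $w$ we obtain
$$\operatorname{Var}_xZ\le b\kappa\qquad(w\le x\le3T).\tag{S.8}$$

At $x=w$, (S.7) and concavity give $r(w)\le wm(w)+2w^2$. Combining this with (3.2), any $\gamma$ supplied by Lemma 2 satisfies
$$\mu:=m(w)\ge\gamma-(2+\chi)w=(1-o(1))\gamma.\tag{S.9}$$
Also, (3.3) and differentiability imply $z_i=m(x_i)$.

**Proof of Theorem 1(i).** Apply Lemma 2 with $t=2T$. Some $x_i\in(T,3T)$ has $m(x_i)=o(\gamma)$. Hence $m([w,3T])$ is an interval of length at least $(1-o(1))\gamma$.

This interval lies between the extreme atoms of $Z$. Thus $K\ge2$, and the atoms cut the interval into at most $K-1$ pieces. Choose $x$ so that $m(x)$ is the midpoint of a longest piece. Every atom is then at distance at least $(1-o(1))\gamma/\{2(K-1)\}$ from the mean. By (S.8),
$$b\kappa(K-1)^2\ge(1-o(1))(1-\varepsilon)^2\tau^2/4.$$
For small $\varepsilon$, this contradicts (i). ∎

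**Proof of Theorem 1(ii).** Apply Lemma 2 with $t=2T$, and take $y=x_i$ with $z_i=o(\gamma)$. Put $a=1+\varepsilon$. Let $h$ be the least concave majorant of $r_*$ on $[0,y]$. The contact set $\mathcal C=\{h=r_*\}$ is closed and contains $0$ and $y$. Off $\mathcal C$, the function $h$ is locally affine.

The function $h+ax^2/2$ has a local supporting line at every interior point. This is clear off $\mathcal C$, and on $\mathcal C$ it follows from the convexity of $r_*+ax^2/2$. Hence $h+ax^2/2$ is convex. It follows that $h'$ is Lipschitz, and that $\sigma=-h''$ lies in $[0,a]$ almost everywhere and vanishes off $\mathcal C$.

By (S.6), (3.2) and (3.3),
$$h'(0+)\ge r_*(1)\ge\gamma-\chi/2-\varepsilon,\qquad h'(y-)\le r_*(y)-r_*(y-1)\le z_i+\chi/2+\varepsilon.$$
Therefore
$$\int_0^y\sigma\ge(1-o(1))\gamma.\tag{S.10}$$

Write $e^{-r/\kappa}=\sum_{j=1}^Ke^{-W_j/\kappa}$ with each $W_j$ convex, and put $\varphi_j=W_j-h$. Each $\varphi_j$ is convex. On $\mathcal C$, (S.6) gives
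$$e^{-\varepsilon}\le\sum_je^{-\varphi_j/\kappa}\le1.$$
In particular, $\varphi_j\ge0$ on $\mathcal C$.

Fix $j$. Let $y_0$ minimize $\varphi_j$ on $[0,y]$, and let $y_1$ be the first point of $\mathcal C$ in $[y_0,y]$. For $y_1\le x<y$, put $v(x)=\int_{y_1}^x\sigma$. Convexity of $W_j$ gives $\varphi_j'(x+)\ge v(x)$. Consequently,
$$\varphi_j(x)\ge\int_{y_1}^xv\ge\frac1a\int_{y_1}^xv\sigma=\frac{v(x)^2}{2a}.$$
Since $\sigma=0$ on $(y_0,y_1)$,
$$\int_{y_0}^ye^{-\varphi_j/\kappa}\sigma\le\int_0^\infty e^{-v^2/(2a\kappa)}\,dv=\sqrt{\pi a\kappa/2}.$$
The same bound holds to the left of $y_0$. Summing over $j$ gives
$$\int_0^y\sigma\le e^\varepsilon K\sqrt{2\pi a\kappa}.$$
Together with (S.10), this contradicts (ii) for small $\varepsilon$. ∎

**Proof of Theorem 2.** The hypothesis implies $t:=\sqrt n\vartheta\le T$. Apply Lemma 2 with this $t$. Then $0<x_i<2T$, and (3.1) and (S.9) give
$$\frac1k\sum_{i\le k}m(x_i)\le C\mu/\sqrt s,\qquad\bar x\le t+1.\tag{S.11}$$
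By (S.8) and monotonicity, $m(x)\ge\mu-bx$ on $(0,3T]$. Averaging over the $x_i$ yields
$$b(t+1)\ge(1-o(1))\mu\ge(1-o(1))(1-\varepsilon)\tau.\tag{S.12}$$

Put $\nu=\min(\sqrt\kappa,\mu)$. We claim that
$$m(x)\ge\nu e^{-(1+b)x/\nu}\qquad(0<x\le3T).\tag{S.13}$$
This is immediate when $m(x)\ge\nu$. Otherwise, choose $y\in[w,x)$ with $m(y)=\nu$. By (S.8), $E_yZ^2\le(1+b)\kappa$. Drop the normalizing constant, which is at most one, and apply Jensen's inequality under the size-biased law:
$$m(x)\ge E_y\{Ze^{-(x-y)Z/\kappa}\}\ge\nu\exp\Big\{-\frac{(x-y)E_yZ^2}{\kappa\nu}\Big\}.$$
This proves (S.13).

Set $\zeta=(t+1)/\nu$. Jensen's inequality and (S.11)–(S.13) give
$$\nu e^{-(1+b)\zeta}\le C(t+1)/\sqrt s,\qquad\text{that is,}\qquad\zeta e^{(1+b)\zeta}\ge c\sqrt s.$$
Hence
$$t+1\ge(1-o(1))\frac{\nu\log s}{2(1+b)}.$$
Here $\nu\ge(1-o(1))(1-\varepsilon)\min(\sqrt\kappa,\tau)$, and $t\to\infty$ by (S.12). For small $\varepsilon$, this bound and (S.12) contradict the hypothesis. ∎

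**Proof of Corollary 3.** Apply Lemma 2 with $t=2T$. Each $z_i=m(x_i)$ is at least $\kappa/(\sqrt nv_1)$. By (3.2), $\gamma\le r'(0+)\le\kappa/(\sqrt nv_0)$. Now use the last inequality in (3.1). ∎

### S5. Proof of Proposition 3

Work on the events of Lemma 1. Put $\lambda=\tau/\sqrt n$. For a vector or matrix $v$, define
$$\omega(v)=\lambda\sum_i\min(|v_i|,M_0\lambda).$$
By (ii), the penalty on $\Theta$ is at least $n(1+\delta)\omega(\Theta)$. By (iii), the total penalty at $\Phi^0$ is at most $Cns\lambda^2$. Lemma 1(a) gives $\|S_{xe}\|_\infty\le(1+\delta/4)\lambda$.

*Step 1: a noise bound.* We show that, for $M_0$ large enough, every column $W$ of $S_{xe}$ satisfies
$$|W^Tv|\le|v|_S^2/(4R)+(1+\delta/2)\omega(v)\quad\text{for all }v.\tag{S.14}$$
The Cauchy–Schwarz inequality gives $|W^Tv|\le\sqrt{2R}\,|v|_S\le|v|_S^2/(4R)+2R^2$. This settles the case $\omega(v)\ge2R^2$.

Suppose instead that $\omega(v)<2R^2$. At most $\omega(v)/(M_0\lambda^2)$ entries of $v$ exceed $M_0\lambda$ in magnitude, so
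$$\lambda\|v\|_1\le\omega(v)+\sqrt{\omega(v)/M_0}\,\|v\|.$$
For large $M_0$, Lemma 1(b) then gives
$$\|v\|\le C\{|v|_S+\sqrt{\omega(v)}\},\tag{S.15}$$
with $C$ independent of $M_0$. Insert these two bounds into $|W^Tv|\le(1+\delta/4)\lambda\|v\|_1$. Increasing $M_0$ proves (S.14).

*Step 2: localization of the HPD region.* On $0\prec\Lambda\preceq RI$, the function $-\log\det$ is $R^{-2}$-strongly convex in the Frobenius norm. Let $D_j$ be the columns of $D$, and put $\Delta_\Lambda=\Lambda-\Lambda^0$. By (S.1) and (S.14), every HPD point satisfies
$$\frac{\|\Delta_\Lambda\|_F^2}{4R^2}-Cp\lambda\|\Delta_\Lambda\|_F+\sum_j\frac{|D_j|_S^2}{4R}-(1+\delta/2)\omega(D)+(1+\delta)\omega(\Theta)\le Cs\lambda^2.$$
The matrices $D$ and $\Theta$ differ in at most $s$ rows. Thus $\omega(D)\le\omega(\Theta)+spM_0\lambda^2$, and
$$\|\Delta_\Lambda\|_F^2+\sum_j|D_j|_S^2+\omega(D)\le Cs^2\lambda^2=o(1).\tag{S.16}$$
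Now (S.15) applies to every column of $D$. Since $\Theta-\Theta^0=D+\Theta^0\Sigma_y\Delta_\Lambda$, we obtain $\|\Phi-\Phi^0\|\le Cs\lambda$. The HPD region is therefore a compact subset of the interior of the parameter space, and it contains a MAP estimator.

*Step 3: uniqueness.* Let $\Phi$ be a stationary point in the HPD region. If $0<|\Theta_{ij}|\le M_0\lambda$, then stationarity and (ii) give $|(S_{xx}D\Lambda^{-1})_{ij}|\ge\delta\lambda/2$.

Let $I$ be any set of at most $n/\tau^2$ rows, each containing such an entry. By (S.16),
$$|I|\delta^2\lambda^2/4\le\|(S_{xx})_{II}\|_2\,\|\Lambda^{-1}\|_2^2\sum_j|D_j|_S^2\le Cs^2\lambda^2.$$
Since $s^2=o(n/\tau^2)$, there are at most $Cs^2$ such rows in total. By Step 2, at most $Cs^2$ rows contain a larger entry.

Any two stationary HPD points thus lie, together with $\Phi^0$, in a space $V_I$ with $|I|\le Cs^2$. By Lemma 1(c) and (i), $L_\kappa$ is strictly convex on the segment joining them. The two points must coincide.

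*Step 4: recovery.* Suppose that the nonzero penalized coordinates have magnitude at least $(x^*+\tau)/\sqrt n$. Let $d^*=-(H_{S_0S_0})^{-1}g_{S_0}$, extended by zero. The coordinates of $d^*$ have variance at most one, and those of $g+Hd^*$ have variance at most $\chi$. Lemma 1(a) gives
$$\|d^*\|_\infty\le(1+o(1))\tau/\sqrt\chi,\qquad\|g+Hd^*\|_\infty\le(1+o(1))\tau.$$

Minimize $L_\kappa(\Phi^0+d/\sqrt n)$ over $d$ supported on $S_0$ with $\|d\|\le2\sqrt s\,\tau$. This function is $(\delta/2)$-strongly convex. By (iv) and Lemma 1(d), its gradient at $d^*$ has Euclidean norm $o(\tau)$. Its minimizer $\hat d$ therefore satisfies $\|\hat d-d^*\|=o(\tau)$, and is interior.

At $\hat d$, the coordinates of $\sqrt n\nabla\mathcal L$ outside $S_0$ are at most $(1+o(1))\tau<r'(0+)$ in absolute value. Hence $\Phi^0+\hat d/\sqrt n$ is stationary in the full space. It belongs to the HPD region because $d=0$ was feasible. By Step 3 it is the MAP estimator, and $\|\hat d\|_\infty<\tau$. ∎

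### S6. Proof of Theorem 3

Choose $\delta_1\in(0,1/3]$ with $(1+3\delta_1)/(1-\delta_1)\le\sqrt{1+\delta}$. Let $M_0$ be the constant of Proposition 3 for $\delta_1$. Choose $A\ge4$ such that
$$\sum_{l\ge1}(2l+1)^2e^{-Al^2/2}\le\delta_1/2.$$
Put
$$h=2(1-\delta_1)\sqrt\kappa,\qquad J=\lceil(1+3\delta_1)\tau/h\rceil.$$
The hypotheses give $1\le J\le K-1$ and $Jh\le4\tau$.

Define the prior through (2.1), with
$$P(Z=n^{-1/2}+jh)\propto\exp\big[-A\{j-(M_0+1)J\}^2/2\big],\qquad j=0,\dots,J.$$
After tilting at $x$, the weights are proportional to $\exp\{-A(j-y)^2/2\}$, where
$$y=(M_0+1)J-xh/(A\kappa).$$
We verify the four conditions of Proposition 3.

(i) Choose adjacent indices $j_0,j_0+1$ that enclose $y$, or the nearest end pair if $y\notin[0,J]$. An index $l$ steps outside this pair has probability at most $e^{-Al^2/2}$. Taking the second moment about $j_0+1/2$ shows that the index has variance at most $(1+\delta_1)/4$. Hence, for $x>0$,
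$$-r''(x)\le(1-\delta_1)^2(1+\delta_1)\le1-\delta_1.$$
The kink of $r$ at zero is convex, so (i) follows.

(ii) If $x\le M_0\tau$, then $y\ge J$, because $Jh\ge\tau$ and $A\kappa\ge h^2$. The mean index is then at least $J-\delta_1$. Therefore
$$r'(x)\ge(1-\delta_1)Jh\ge(1+\delta_1)\tau.$$

(iii) Let $x_0=(M_0+1)JA\kappa/h$, which is at most $C\tau$. For $x\ge x_0$ we have $y\le0$, so index $j\ge1$ has probability at most $e^{-Aj^2/2}e^{Ay}$. It follows that
$$r'(x)\le n^{-1/2}+he^{-(x-x_0)h/\kappa}\qquad(x\ge x_0).\tag{S.17}$$
Integrating, $r(R\sqrt n)\le R+Jhx_0+\kappa=O(\tau^2)$.

(iv) Take $x^*=x_0+(1+\delta_1)\kappa\log s/(2h)$. By (S.17),
$$\sqrt s\sup_{x\ge x^*}r'(x)\le\sqrt{s/n}+hs^{-\delta_1/2}=o(\tau).$$

Finally, $x^*+\tau\le M\tau+(1+\delta)\sqrt\kappa\log s/4$ for a suitable $M$. Requirement (S) at one level implies (S) at every larger level, which completes the proof. ∎
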